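# Exceptional Noise Frequencies and the Limits of Improving Wavelet Deconvolution Rates over Besov Balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao and Zeng bound the $L^p$ risk of a wavelet estimator over Besov balls $B^s_{r,q}$ of compactly supported densities, with $s>1/r$ (*Mathematics* **2020**, *8*, 1391). In the deconvolution case they assume only that the noise density satisfies $|g^{ft}(t)|\gtrsim(1+|t|)^{-\beta}$. We ask how much their rate can be improved for a compactly supported noise that obeys the reverse inequality outside a set of frequencies of measure $o(T^\gamma)$ in $[-T,T]$. We first prove a lower bound, with four regimes, for every such noise. We then construct noise densities and estimators that attain its exponent, both for $\gamma=1$ and, when $\beta>1/2$, among square integrable noises for every $\gamma\in(0,1]$. In particular, for $\beta>1/2$ some such noise allows a gain of a power of $n$ if and only if the parameters lie strictly inside the sparse zone and $\gamma>2-2/r$.

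**Keywords:** deconvolution; minimax lower bound; wavelet; Besov space; Kashin subspace

## 1. Introduction

Wavelet thresholding estimates a density at nearly the optimal rate over Besov balls, as shown by Donoho et al. [1]. For data with additive noise, wavelet estimators were studied by Fan and Koo [2] under $L^2$ risk, by Lounici and Nickl [3] under $L^\infty$ risk, and by Li and Liu [4] under $L^p$ risk.

The convolution structure density model of Lepski and Willer [5,6] contains both problems. One observes i.i.d. copies $Z_1,\dots,Z_n$ of
$$Z=X+\varepsilon Y,$$
where $X,Y,\varepsilon$ are independent, $X$ has an unknown density $f$, $Y$ has a known density $g$, and $\varepsilon$ is a Bernoulli variable with known mean $\alpha$.

We write $g^{ft}(t)=\int g(x)e^{-itx}dx$. The notation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\sim B$ means $A\lesssim B\lesssim A$. Let $B^s_{r,q}(L,M)$ be the set of densities supported in $[-M,M]$ with Besov norm at most $L$. Throughout the paper,
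$$r,p\in[1,\infty),\qquad q\in[1,\infty],\qquad s>1/r,$$
and the minimax risk is
$$R_n(g):=\inf_{\hat f}\ \sup_{f\in B^s_{r,q}(L,M)}E\|\hat f-f\|_p^p .$$

For $\alpha=1$, Cao and Zeng [7, Theorem 2] assume that $|g^{ft}(t)|\gtrsim(1+|t|)^{-\beta}$. They show that a thresholding estimator has risk at most $n^{-\theta p}$, up to logarithms, where
$$\theta:=\min\Big\{\frac{s}{2s+2\beta+1},\ \frac{s-\frac1r+\frac1p}{2(s-\frac1r)+2\beta+1}\Big\}. \tag{1}$$
For $\alpha<1$ they obtain (1) with $\beta=0$. That exponent cannot be improved, because the $Z_l$ can be simulated from a sample of $X$ and so the lower bound of [1] applies (see also [5]). Hence **we take $\alpha=1$ from now on.**

The lower bounds in [2–5] control $g^{ft}$, or its derivative, from above at every large frequency. The hypothesis of [7] is one-sided and lets $|g^{ft}|$ be much larger than $|t|^{-\beta}$ on a thin set. Irregular characteristic functions were treated in [8–10], where the concern is frequencies at which $g^{ft}$ is unusually small. We study the gain from a few frequencies at which it is unusually large.

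Let $\beta>0$, $0\le b\le\beta$ and $0<\gamma\le1$. Denote by $\mathcal G(\beta,b,\gamma)$ the set of compactly supported densities $g$ with the following properties, where constants may depend on $g$.

- **(G1)** $|g^{ft}(t)|\gtrsim(1+|t|)^{-\beta}$ for all $t$.
- **(G2)** $|g^{ft}(t)|\lesssim(1+|t|)^{-\beta}$ outside a set $\mathcal E$ with $|\mathcal E\cap[-T,T]|=o(T^\gamma)$.
- **(G3)** $\int_T^{2T}|g^{ft}(t)|^2dt\lesssim T^{1-2b}$ for $T\ge1$.

Thus (G1) is the hypothesis of [7], and (G2) says that it is sharp outside a set of density zero. Condition (G3) measures the mean square size of $g^{ft}$. It holds with $b=0$ for every density and with $b=1/2$ for every $g\in L^2$.

For $0\le\ell\le1$, put
$$\nu(\ell):=\min\Big\{\frac\ell r,\frac{\ell+1-\gamma}2\Big\},\qquad \vartheta(\ell):=\frac{s-\nu(\ell)+\frac\ell p}{2(s-\nu(\ell))+2\beta+1},$$
and define
$$\kappa:=\frac{s-\frac1r+\frac1p}{2(s-\frac1r)+2b+1},\qquad \theta^*:=\min\Big\{\min_{0\le\ell\le1}\vartheta(\ell),\ \kappa\Big\}. \tag{2}$$
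The function $\vartheta$ is monotone on each interval where $\nu$ is affine. Therefore $\theta^*=\theta$ when $\gamma\le2-2/r$. Otherwise, with $\lambda:=(1-\gamma)/(2/r-1)$,
$$\theta^*=\min\Big\{\frac s{2s+2\beta+1},\ \frac{s-\frac\lambda r+\frac\lambda p}{2(s-\frac\lambda r)+2\beta+1},\ \frac{s-1+\frac\gamma2+\frac1p}{2s+\gamma+2\beta-1},\ \kappa\Big\}.$$

Our first result limits the improvement for every noise in the class.

**Theorem 1.** *Let $g\in\mathcal G(\beta,b,\gamma)$, and let $L$ exceed a constant depending on $s,r,q,M$. Then for each $\epsilon>0$ and all large $n$,*
$$R_n(g)\gtrsim n^{-(\theta^*+\epsilon)p}.$$

**Remark 1.** If $r\ge2$, then $\theta^*=\theta$. In that case the exponent (1) is optimal for every compactly supported noise whose bound (G1) is sharp on a set of density one.

The second result shows that the limit is reached.

**Theorem 2.** *Suppose that $b\ge1/2$ or $\gamma=1$, and fix $M>0$. There is a density $g\in\mathcal G(\beta,b,\gamma)$, independent of $s,r,q,p,L$, for which the estimator $\hat f_n$ defined by (17) satisfies, for large $n$,*
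$$\sup_{f\in B^s_{r,q}(L,M)}E\|\hat f_n-f\|_p^p\le\Lambda_n\,n^{-\theta^*p}.$$
*Here $\Lambda_n=(\ln n)^C$ if $b\ge1/2$, and $\Lambda_n=\exp(C\sqrt{\ln n}\,\ln\ln n)$ otherwise. The estimator depends on $r$, but not on $s,q,p,L$.*

**Corollary 1.** *Let $L$ be as in Theorem 1.*

*(i) Suppose that $\beta>1/2$ or $\gamma=1$. There exist $g\in\mathcal G(\beta,b,\gamma)$ and $\theta'>\theta$ with $R_n(g)\lesssim n^{-\theta'p}$ if and only if*
$$p>\frac{(2s+2\beta+1)r}{2\beta+1},\qquad \gamma>2-\frac2r,\qquad b<\beta. \tag{3}$$

*(ii) Suppose that $b\ge1/2$ or $\gamma=1$. The numbers $\theta'$ such that $R_n(g)=n^{-\theta'p+o(1)}$ for some $g\in\mathcal G(\beta,b,\gamma)$ form exactly the interval $[\theta,\theta^*]$.*

**Remark 2.** For $\beta>1/2$ and $b=1/2$, the density in Theorem 2 belongs to $L^2$. Hence $\theta^*$ is the best exponent among compactly supported, square integrable noises satisfying (G1) and (G2). For instance, $\beta=2$, $s=3/2$, $r=1$ and $p=2$ give $\theta=1/6$ and $\theta^*=(2+\gamma)/(12+4\gamma)$. Every $\gamma>0$ then yields a gain.

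**Remark 3.** Take $\gamma=1$, $b=0$, $\beta=1$, $s=1.1$, $r=1$ and $p=20$. Then $\theta=3/64$, whereas $\theta^*=1/8$, which is the exponent for data with no noise. So a noise can be ill-posed of order $\beta$ on a set of frequencies of density one and still cost nothing in the exponent.

**Remark 4.** Several ingredients are borrowed. The special role of $r<2$ comes from the widths of Kashin [11] and Gluskin [12], and removing a projection from a sparse vector is a usual way to bound such widths from below. The estimator follows the norm minimization of compressed sensing [13,14], which Romberg [15] applied to random convolutions. The frequency sets come from Guédon et al. [16], and we combine them by the tensor product argument found in Indyk and Szarek [17]. To our knowledge, the exponent (2), its lower bound for every noise in the class, and its attainment by probability densities are new.

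## 2. Preliminaries

This section collects the tools for the two theorems. Rescaling $X$ and $Y$ by the same constant preserves $\mathcal G(\beta,b,\gamma)$ and changes norms and risks by bounded factors. We may therefore take $M=4\pi$ in Theorem 1 and $M=3$ in Theorem 2.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The norms $\|\cdot\|_{p,\mathbb T}$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the probability measure $dx/2\pi$. The spectrum of $\sum_\tau c_\tau e^{i\tau x}$ is the set $\{\tau:c_\tau\neq0\}$.

The lower bound uses the following form of Fano's lemma.

**Birgé's inequality** ([18])**.** *There is an absolute constant $c>0$ with the following property. If $D\ge2$ probability measures have pairwise Kullback–Leibler divergences at most $\frac12\ln D$, then every test between them errs with probability at least $c$ under one of them.*

For a large integer $T$, let $J=\lceil\ln T\rceil$. Let $w$ be the convolution of $I_{[-2\pi,2\pi]}$ with $J$ copies of the uniform density on $[-\pi/J,\pi/J]$. Then $w=1$ on $[-\pi,\pi]$, $\operatorname{supp}w\subset[-3\pi,3\pi]$, and $\|w^{(k)}\|_\infty\le J^k$ for $k\le J$. Moreover,
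$$w^{ft}(z)=\frac{2\sin2\pi z}{z}\Big(\frac{\sin(\pi z/J)}{\pi z/J}\Big)^J$$
vanishes at the non-zero integers.

**Lemma 1.** *Let $g\in\mathcal G(\beta,b,\gamma)$ and $\epsilon>0$. For large $T$ there is a set $\Gamma\subset\{T,\dots,2T-1\}$ with $T-|\Gamma|=o(T^\gamma)$ such that*
$$\|(wa)*g\|_2^2\lesssim T^{-2\beta+\epsilon}\|a\|_{2,\mathbb T}^2 \tag{4}$$
*whenever $a$ has spectrum in $\Gamma$. In addition, $D_0(x):=T^{-1}\sum_{\tau=T}^{2T-1}e^{i\tau x}$ satisfies*
$$\|(wD_0)*g\|_2^2\lesssim T^{-1-2b}\ln^2T. \tag{5}$$

**Proof.** Put $\Phi(t)=\min\{1,(J/|t|)^J\}$ and $A=e^{2\beta}$. For $y\ge0$ we have $|w^{ft}(t+iy)|\le4\pi e^{3\pi y}\Phi(t)$. Also,
$$\int\Phi\lesssim J,\qquad\sup_t\sum_{\tau\in\mathbb Z}\Phi(t-\tau)\lesssim J,\qquad\int_{|t|>AJ}\Phi\lesssim A^{-J}\le T^{-2\beta}. \tag{6}$$
For $a=\sum c_\tau e^{i\tau x}$, the Cauchy–Schwarz inequality gives
$$|(wa)^{ft}(t+iy)|^2\lesssim Je^{6\pi y}\sum_\tau|c_\tau|^2\Phi(t-\tau). \tag{7}$$

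To obtain (5), use Plancherel's formula and (7) with $y=0$. By (G3), the interval $[T/2,3T]$ contributes $O(J^2T^{-1-2b})$. By (6), its complement contributes $O(JT^{-1-2\beta})$.

For (4) we move to a line above the real axis, where the effect of $\mathcal E$ is averaged. Let $\operatorname{supp}g\subset[-d,d]$, fix $\eta\in(0,1)$, and set $y=\eta\ln T$. Let $P_y(x)=y/(\pi(x^2+y^2))$ and
$$H_y:=P_y*I_{\mathcal E\cup[T/2,3T]^c}.$$
The function $e^{idz}g^{ft}(z)$ is analytic and bounded by $1$ in the upper half-plane. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values. With (G2), this yields
$$|g^{ft}(t+iy)|\lesssim e^{dy}\,T^{-\beta(1-H_y(t))}. \tag{8}$$

If $|t-\tau|\le AJ$, then $P_y(t-x)\le C_\eta P_y(\tau-x)$ for all $x$, where $C_\eta=2(1+4A^2/\eta^2)$. Define
$$\Gamma:=\{\tau\in\{T,\dots,2T-1\}:H_y(\tau)\le\eta/C_\eta\}.$$
The set $[T/2,3T]^c$ contributes only $O(y/T)$ to $H_y(\tau)$, and $\sum_\tau P_y(\tau-x)\le2$ for large $T$. Markov's inequality thus shows that
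$$T-|\Gamma|\lesssim|\mathcal E\cap[T/2,3T]|=o(T^\gamma).$$
For $\tau\in\Gamma$ and $|t-\tau|\le AJ$ we have $H_y(t)\le\eta$. Hence (6) and (8) imply
$$\int\Phi(t-\tau)|g^{ft}(t+iy)|^2dt\lesssim Je^{2dy}T^{-2\beta(1-\eta)}.$$

Finally, $(wa)*g$ is supported in $[-d-3\pi,d+3\pi]$, and its product with $e^{yx}$ has Fourier transform $(wa)^{ft}(t+iy)g^{ft}(t+iy)$. By Plancherel's formula and (7),
$$\|(wa)*g\|_2^2\lesssim J^2\,T^{4(d+3\pi)\eta}\,T^{-2\beta(1-\eta)}\sum_\tau|c_\tau|^2 .$$
A small enough $\eta$ gives (4). □

Two further known results are needed to construct the noise. The first is a consequence of [16, Theorem 3].

**Guédon–Mendelson–Pajor–Tomczak-Jaegermann inequality** ([16])**.** *Consider $D$ orthonormal functions on a probability space, each bounded by $1$, and let $3\le k\le D/2$. One can delete at most $k$ of them so that, on the complex span of the others,*
$$\|F\|_{L^2}\le C\sqrt{D/k}\,(\ln D)^3\,\|F\|_{L^1}, \tag{9}$$
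*where $C$ is an absolute constant.*

**Salem–Zygmund inequality** ([19, Chapter 6])**.** *For real $c_1,\dots,c_N$ with $N\ge2$, there are signs $\xi_\tau$ such that*
$$\sup_x\Big|\sum_\tau\xi_\tau c_\tau\sin\tau x\Big|\lesssim\Big(\ln N\sum_\tau c_\tau^2\Big)^{1/2}.$$

From here on, let $\delta:=(1-\gamma)/2$ and $A_j:=\{\tau\in\mathbb Z:2^{j-2}\le|\tau|\le2^{j+1}\}$ for $j\ge0$.

**Lemma 2.** *Suppose that $b\ge1/2$ or $\gamma=1$. There exist $g\in\mathcal G(\beta,b,\gamma)$ and symmetric sets $S_j\subset A_j$ such that*
$$|g^{ft}(\tau)|\ge\eta_j^{-1}2^{j(\delta-b)}\quad\text{for }\tau\in S_j, \tag{10}$$
$$\|F\|_{2,\mathbb T}\le\eta_j2^{j\delta}\|F\|_{1,\mathbb T}\quad\text{for }F\text{ with spectrum in }A_j\setminus S_j. \tag{11}$$
*Here $\eta_j=C(j+1)^5$ if $b\ge1/2$, and $\eta_j=\exp(C\sqrt{j+1}\ln(j+2))$ otherwise, with $C\ge1$.*

**Proof.** It suffices to treat large $j$. For the remaining $j$ we take $S_j=\emptyset$ and enlarge $C$.

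Let $\chi_1$ be the convolution of the uniform density on $[-\pi,\pi]$ with the density proportional to $\exp(-1/(1-4x^2))$ on $(-\frac12,\frac12)$. Put $\chi=\chi_1*\chi_1$ and $W=\chi^{ft}$. Then $\chi$ is a smooth even density supported in $[-8,8]$, and $0\le W(t)\lesssim e^{-c\sqrt{|t|}}$. Moreover, $W(0)=1$, $W$ vanishes at the other integers, and $W\ge1/2$ on $[-\frac18,\frac18]$. For each fixed $B>0$,
$$\sup_t\sum_{\tau\in\mathbb Z:\ |t-\tau|\ge\ln^3T}W(t-\tau)\lesssim T^{-B}. \tag{12}$$

The difference of two independent Gamma variables of shape $\beta/2$ has characteristic function $(1+t^2)^{-\beta/2}$, and its density is bounded below on $[-8,8]$. Multiply this density by $\chi$ and normalize to obtain a density $g_0$. Then $g_0\gtrsim\chi$. Since $g_0^{ft}$ is a positive multiple of $W*(1+t^2)^{-\beta/2}$, it is real and $g_0^{ft}(t)\sim(1+|t|)^{-\beta}$.

*Case 1: $b\ge1/2$.* Apply (9) to the exponentials indexed by $A_j$, with $k=\lceil2^{j\gamma}j^{-4}\rceil$. Let $S_j$ consist of the deleted frequencies and their negatives. Then (11) holds, and $S:=\bigcup_jS_j$ satisfies
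$$\#(S\cap[-T,T])\lesssim T^\gamma(\ln T)^{-4}. \tag{13}$$

Since $\gamma+2\delta=1\le2b$, the sum of $\tau^{2\delta-2b}$ over $S\cap[2^j,2^{j+1})$ is $O(j^{-4})$. By the Salem–Zygmund inequality, we can choose signs so that the $j$th dyadic block of
$$\phi(x):=\sum_{\tau\in S,\ \tau>0}\xi_\tau\tau^{\delta-b}\sin\tau x$$
has supremum $O(j^{-3/2})$. So $\phi$ is bounded and odd, and $g:=g_0+c\chi\phi$ is a compactly supported density for small $c>0$. Its Fourier transform is
$$g^{ft}(t)=g_0^{ft}(t)+\frac c{2i}V(t),\qquad V(t):=\sum_{\tau\in S}\operatorname{sgn}(\tau)\,\xi_{|\tau|}\,|\tau|^{\delta-b}\,W(t-\tau).$$

Because $V$ is real, (G1) holds. Because $|V(\tau)|=|\tau|^{\delta-b}$ on $S$, (10) holds. The coefficients of $V$ are bounded by $1$, so (12) gives (G2) with
$$\mathcal E=\{t:\operatorname{dist}(t,S)\le\ln^3(2+|t|)\}.$$
Indeed, $|\mathcal E\cap[-T,T]|\lesssim T^\gamma/\ln T$ by (13). Lastly, $V(t)^2\lesssim\sum_{\tau\in S}|\tau|^{2\delta-2b}W(t-\tau)$. By (12) and (13), its integral over $[T,2T]$ is $O(T^{\gamma+2\delta-2b})=O(T^{1-2b})$. This proves (G3).

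*Case 2: $\gamma=1$ and $b<1/2$.* Now $\delta=0$, and the series $\phi$ need not be bounded. We obtain positivity from measures on small lattices instead.

For each large $k$, the prime number theorem provides a set $\mathcal P_k$ of $k$ primes in $[2^k,2^{k+1}]$. For $P\in\mathcal P_k$, apply (9) to the characters of $\mathbb Z_P$. This gives a symmetric set $R_P\subset\mathbb Z_P$ containing $0$, with $|R_P|\lesssim Pk^{-10}$, such that
$$\|U\|_{L^2(\mathbb Z_P)}\le Ck^8\|U\|_{L^1(\mathbb Z_P)}\quad\text{if the spectrum of $U$ avoids }R_P. \tag{14}$$
Both norms use the uniform probability measure.

Define $a_P(\tau)=1$ if $P$ divides $\tau$, $a_P(\tau)=1/P$ if $\tau\bmod P\in R_P\setminus\{0\}$, and $a_P(\tau)=0$ otherwise. Let $\mu_P$ be the measure that puts the mass
$$\frac{2\pi}P\,\chi\Big(\frac{2\pi l}P\Big)\sum_{\tau=0}^{P-1}a_P(\tau)e^{2\pi i\tau l/P}$$
at $2\pi l/P$, for each $l\in\mathbb Z$. The sum over $\tau$ is real and at least $1-|R_P|/P\ge0$. By Poisson summation,
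$$\mu_P^{ft}(t)=\sum_{\tau\in\mathbb Z}a_P(\tau)W(t-\tau)\ge0 .$$
In particular $\mu_P^{ft}(0)=1$, so $\mu_P$ is a probability measure.

Put $N_k=2^{k^2}$ and $c_k=N_k^{-b}2^{-(\beta+1)k}$. Define a compactly supported density by
$$g:=c\Big(g_0+\sum_kc_k\sum_{P\in\mathcal P_k}\mu_P*N_k\chi(N_k\,\cdot)\Big),$$
where $c$ is the normalizing constant. Then
$$g^{ft}(t)=c\Big(g_0^{ft}(t)+\sum_kc_kW(t/N_k)\sum_{P\in\mathcal P_k}\mu_P^{ft}(t)\Big).$$
All terms are non-negative, so (G1) holds. The bound $W(t/N_k)\lesssim(N_k/|t|)^b$ gives $g^{ft}(t)\lesssim|t|^{-b}$, and hence (G3).

To check (G2), let $T$ be a large power of $2$ and let $t\in[T,2T]$. The terms with $2^k>T$ sum to $O(T^{-\beta})$ by the choice of $c_k$. The same holds for the terms with $N_k\le\sqrt T$, by the decay of $W$. The remaining $k$ satisfy $k\gtrsim\sqrt{\ln T}$, and their primes are at most $2T$. The number of integers $\tau\in[0,3T]$ with $a_P(\tau)\ne0$ for one of these primes is therefore
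$$\lesssim T\sum_{k\gtrsim\sqrt{\ln T}}k^{-9}\lesssim T(\ln T)^{-4}.$$
The points within $\ln^3T$ of these integers form a set of measure $O(T/\ln T)$. Outside this set, (12) bounds the remaining terms by $O(T^{-\beta})$. Since $g^{ft}$ is even, (G2) follows.

Given $j$, take the least $k$ with $N_k\ge2^{j+4}$. Then $k\sim\sqrt j$ and $N_k\le2^{j+4+2k}$. Set
$$S_j:=\{\tau\in A_j:\ \tau\bmod P\in R_P\text{ for some }P\in\mathcal P_k\}.$$
On $S_j$ we have $g^{ft}(\tau)\gtrsim c_k2^{-k}\ge2^{-jb-C\sqrt j}$, which is (10).

For (11), let $F$ have spectrum in $A_j\setminus S_j$. Write $\mathcal P_k=\{P_1,\dots,P_k\}$, fix $x$, and consider
$$U_x(l_1,\dots,l_k):=F\Big(x+2\pi\sum_i l_i/P_i\Big),\qquad l_i\in\mathbb Z_{P_i}.$$
Inequality (14) applies in each variable separately. With $l'=(l_2,\dots,l_k)$, Minkowski's inequality gives
$$\|U_x\|_{L^2}\le Ck^8\big\|\|U_x\|_{L^1(l_1)}\big\|_{L^2(l')}\le Ck^8\big\|\|U_x\|_{L^2(l')}\big\|_{L^1(l_1)}.$$
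By induction, $\|U_x\|_{L^2}\le(Ck^8)^k\|U_x\|_{L^1}$.

By the Chinese remainder theorem, the shifts $2\pi\sum_il_i/P_i$ run once through the subgroup of $\mathbb T$ of order $\prod_iP_i\ge N_k$. This order exceeds twice the degree of $F$, so $\|U_x\|_{L^2}=\|F\|_{2,\mathbb T}$. Averaging over $x$ gives $\|F\|_{2,\mathbb T}\le(Ck^8)^k\|F\|_{1,\mathbb T}$, which is (11). □

In the rest of this section, $g$ is the density of Lemma 2, $M=3$, and $f\in B^s_{r,q}(L,M)$ is extended with period $2\pi$.

Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be the real periodized Meyer basis of $L^2(\mathbb T)$. The spectrum of $\psi_{jk}$ lies in $\{2^j/3\le|\tau|\le2^{j+2}/3\}$. Choose a smooth even function $\zeta$ with values in $[0,1]$, equal to $1$ for $\frac13\le|t|\le\frac43$ and supported in $\frac14\le|t|\le2$.

Let $\mathcal T_j$ be the space of real trigonometric polynomials with spectrum in $A_j$. Define $F_j\in\mathcal T_j$ by multiplying the Fourier coefficients of $f$ by $\zeta(2^{-j}\tau)$. Then $\langle F_j,\psi_{jk}\rangle=\langle f,\psi_{jk}\rangle$. We use the standard bounds [20]
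$$\begin{gathered}\|f\|_\infty\lesssim1,\qquad\|F_j\|_{r,\mathbb T}\lesssim2^{-js},\qquad\|(\langle u,\psi_{jk}\rangle)_k\|_{l_r}\lesssim2^{j(\frac1r-\frac12)}\|u\|_{r,\mathbb T},\\ \Big\|\sum_kc_k\psi_{jk}\Big\|_{p,\mathbb T}\lesssim2^{j(\frac12-\frac1p)}\|(c_k)_k\|_{l_p}.\end{gathered} \tag{15}$$

For $y=\sum c_\tau e^{i\tau x}\in\mathcal T_j$, define the real function
$$(K_jy)(z):=\frac1{2\pi}\sum_\tau\frac{\zeta(2^{-j}\tau)c_\tau}{g^{ft}(-\tau)}e^{i\tau z}.$$
Independence of $X$ and $Y$ gives
$$E(K_jy)(Z)=\langle F_j,y\rangle,\qquad E(K_jy)^2(Z)\le2\pi\|f\|_\infty\|K_jy\|_{2,\mathbb T}^2. \tag{16}$$

The next lemma replaces a linear functional by one that uses only the frequencies in $S_j$.

**Lemma 3.** *For each $v\in\mathcal T_j$ there is $y_v\in\mathcal T_j$ such that*
$$\|K_jy_v\|_{2,\mathbb T}\le2\eta_j^22^{jb}\|v\|_{2,\mathbb T},\qquad|\langle F,v-y_v\rangle|\le\eta_j2^{j\delta}\|v\|_{2,\mathbb T}\|F\|_{1,\mathbb T}\quad(F\in\mathcal T_j).$$

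**Proof.** Put $B=\eta_j2^{j\delta}\|v\|_{2,\mathbb T}$. By (11), $|\langle F,v\rangle|\le B\|F\|_{1,\mathbb T}$ on the subspace of $\mathcal T_j$ with spectrum outside $S_j$. The Hahn–Banach theorem extends this functional to $\mathcal T_j$ with the same bound. Write the extension as $\langle\cdot,z\rangle$ with $z\in\mathcal T_j$. Taking $F=z$ gives $\|z\|_{2,\mathbb T}\le B$.

The polynomial $y_v:=v-z$ is orthogonal to that subspace, so its spectrum lies in $S_j$. It satisfies $\|y_v\|_{2,\mathbb T}\le2B$, and (10) finishes the proof. □

We estimate $\langle F_j,y\rangle$ by a truncated mean, as in [21]. For an integer $m\ge1$, let
$$\hat\mu_j(y,m):=\frac1n\sum_{l=1}^n(K_jy)(Z_l)\,I_{\{|(K_jy)(Z_l)|\le\|K_jy\|_{2,\mathbb T}\sqrt{n/m}\}},\qquad t_j(y,m):=4\|K_jy\|_{2,\mathbb T}\sqrt{\frac mn}\,\ln^2n .$$

**Lemma 4.** *For large $n$, uniformly in $f,j,y,m$,*
$$P\{|\hat\mu_j(y,m)-\langle F_j,y\rangle|>t_j(y,m)\}\le2e^{-m\ln^2n}.$$

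**Proof.** Put $\sigma=\|K_jy\|_{2,\mathbb T}\ln n$ and $x=m\ln^2n$, and assume $\sigma>0$. The truncation level equals $B=\sigma\sqrt{n/x}$. By (16), the second moment is at most $\sigma^2$ for large $n$, so the bias is at most $\sigma^2/B=\sigma\sqrt{x/n}$. By Bernstein's inequality, a deviation from the mean larger than $t=3\sigma\sqrt{x/n}$ has probability at most
$$2\exp\Big\{-\frac{nt^2}{2(\sigma^2+2Bt/3)}\Big\}=2e^{-3x/2}.\qquad\square$$

## 3. Proofs of Main Results

We prove the lower bound first, then the upper bound and the corollary.

**Proof of Theorem 1.** Take $M=4\pi$. Fix a smooth density $f_0$, supported in $[-M,M]$ and positive in the interior, and suppose $L>\|f_0\|_{B^s_{r,q}}$. Our hypotheses have the form
$$f=f_0+Hwa,$$
where $H>0$ and $a$ is a real trigonometric polynomial with spectrum in $\{T\le|\tau|<2T\}$.

Since $w^{ft}$ vanishes at the non-zero integers, $\int f=1$. Bernstein's inequality for trigonometric polynomials gives $\|(wa)^{(k)}\|_r\lesssim T^k\|a\|_{r,\mathbb T}$ for each fixed $k$. By interpolation, $\|wa\|_{B^s_{r,q}}\lesssim T^s\|a\|_{r,\mathbb T}$. Suppose that $HT^s\|a\|_{r,\mathbb T}\to0$. Then $Hwa\to0$ in $B^s_{r,q}$, and also uniformly because $s>1/r$. For large $T$ it follows that $f\in B^s_{r,q}(L,M)$ and $f\ge f_0/2$.

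The continuous function $f_0*g$ is positive on the compact set $\operatorname{supp}g+[-3\pi,3\pi]$, and $(wa)*g$ vanishes outside this set. Hence the Kullback–Leibler divergence between the laws of the sample under two such hypotheses $f,f'$ is at most
$$n\int\frac{((f-f')*g)^2}{f'*g}\lesssim n\|(f-f')*g\|_2^2 .$$

Let $x_k=2\pi k/T$ for $0\le k<T$. We shall use the sampling inequality
$$\frac1T\sum_k|a(x_k)|^p\lesssim\|a\|_{p,\mathbb T}^p+T^{-p}\|a'\|_{p,\mathbb T}^p\lesssim\|a\|_{p,\mathbb T}^p\le\|wa\|_p^p .$$
The kernels $D_k:=D_0(\cdot-x_k)$ are orthogonal and satisfy
$$D_k(x_l)=I_{\{k=l\}},\qquad\|D_k\|_{2,\mathbb T}^2=\frac1T,\qquad\|D_k\|_{1,\mathbb T}\lesssim\frac{\ln T}T,\qquad\sum_k|D_k|\lesssim\ln T.$$
By the last two bounds, any signed sum of $m$ of them has $L^r(\mathbb T)$ norm $O((m/T)^{1/r}\ln T)$.

*The exponent $\kappa$.* Take
$$a=\pm\operatorname{Re}D_0,\qquad T=\big\lceil n^{1/(2(s-1/r)+2b+1)}\big\rceil,\qquad H=T^{-(s-1/r)-\epsilon}.$$
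Then $HT^s\|a\|_{r,\mathbb T}\lesssim T^{-\epsilon}\ln T\to0$. By (5), the divergence is $O(T^{-2\epsilon}\ln^2T)$. By the sampling inequality, the two hypotheses are at $L^p$ distance $\gtrsim HT^{-1/p}\gtrsim n^{-\kappa-\epsilon}$. Birgé's inequality gives $R_n(g)\gtrsim n^{-(\kappa+\epsilon)p}$.

*The exponents $\vartheta(\ell)$.* Fix $\ell\in[0,1]$, write $\nu=\nu(\ell)$, and take
$$T=\big\lceil n^{1/(2(s-\nu)+2\beta+1)}\big\rceil,\qquad m=\lceil T^{1-\ell}\rceil,\qquad H=T^{-(s-\nu)-\epsilon}.$$
Let $\Gamma$ be given by Lemma 1, and put $e_T=T-|\Gamma|=o(T^\gamma)$. Denote by $Q_k$ the part of $D_k$ with frequencies outside $\Gamma$. For $\omega\in\{-1,1\}^m$, set
$$v_\omega=\sum_{k<m}\omega_kD_k,\qquad\rho_\omega=\sum_{k<m}\omega_kQ_k,\qquad a_\omega=\operatorname{Re}(v_\omega-\rho_\omega),\qquad f_\omega=f_0+Hwa_\omega .$$

We first select sign vectors for which $\rho_\omega$ is small. Orthogonality gives $\|Q_k\|_{2,\mathbb T}^2=e_T/T^2$ and $\sum_{k<T}|Q_k(x)|^2=e_T/T\le1$. For uniformly distributed $\omega$, we thus have $E\|\rho_\omega\|_{2,\mathbb T}^2=me_T/T^2$. If $r>2$, Khintchine's inequality also gives
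$$E\|\rho_\omega\|_{r,\mathbb T}^r\lesssim\int_{\mathbb T}\Big(\sum_{k<m}|Q_k|^2\Big)^{r/2}\frac{dx}{2\pi}\le\frac{me_T}{T^2}\le\frac mT .$$
By Markov's inequality, there is a symmetric set $\Omega_0$, containing at least half of the cube, on which
$$\|\rho_\omega\|_{2,\mathbb T}^2\le\frac{4me_T}{T^2}\lesssim T^{-(\ell+1-\gamma)}$$
and, if $r>2$, also $\|\rho_\omega\|_{r,\mathbb T}\lesssim T^{-\ell/r}$. For $r\le2$ we use $\|\rho_\omega\|_{r,\mathbb T}\le\|\rho_\omega\|_{2,\mathbb T}$. In both cases $\|a_\omega\|_{r,\mathbb T}\lesssim T^{-\nu}\ln T$. Hence $f_\omega\in B^s_{r,q}(L,M)$ for all $\omega\in\Omega_0$ when $n$ is large.

Next, choose a maximal subset $\Omega\subset\Omega_0$ that contains a pair $\pm\omega$ and has pairwise Hamming distances at least $m/4$. A Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ points. So $|\Omega|\ge\max\{2,e^{m/8}/2\}$, and $\ln|\Omega|\gtrsim m$.

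For $\omega\in\Omega$,
$$\sum_{k<T}|\rho_\omega(x_k)|^2=T\|\rho_\omega\|_{2,\mathbb T}^2\le\frac{4me_T}T=o(m).$$
For large $n$, at most $m/16$ indices $k$ therefore have $|\rho_\omega(x_k)|>1/2$. Consequently, distinct $\omega,\omega'\in\Omega$ satisfy $|a_\omega(x_k)-a_{\omega'}(x_k)|\ge1$ for at least $m/8$ indices. The sampling inequality yields
$$\|f_\omega-f_{\omega'}\|_p\gtrsim H(m/T)^{1/p}\gtrsim n^{-\vartheta(\ell)-\epsilon}.$$

On the other hand, $v_\omega-\rho_\omega$ has spectrum in $\Gamma$ and squared $L^2(\mathbb T)$ norm at most $m/T$. Since $w$ and $g$ are real, (4) bounds the divergences by a constant times
$$nH^2T^{-2\beta+\epsilon}\,\frac mT\le mT^{-\epsilon}=o(\ln|\Omega|).$$
Birgé's inequality gives $R_n(g)\gtrsim n^{-(\vartheta(\ell)+\epsilon)p}$. Choosing $\ell$ to minimize $\vartheta$ completes the proof. □

**Proof of Theorem 2.** Take $M=3$ and the density $g$ of Lemma 2.

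*The estimator.* For $2^j\le n$ and $1\le m\le2^j$, let $\mathcal V_{j,m}$ be the set of all sums $\sum_{k\in I}\pm\psi_{jk}$ with $|I|=m$. Let $\mathcal C_j$ be the set of $F\in\mathcal T_j$ such that
$$|\langle F,y\rangle-\hat\mu_j(y,m)|\le t_j(y,m)$$
for all pairs $(y,m)=(\psi_{jk},1)$ and all pairs $(y_v,m)$ with $v\in\mathcal V_{j,m}$. Here $y_v$ is given by Lemma 3.

Let $\hat F_j$ be a measurable minimizer of $\|F\|_{r,\mathbb T}$ over $\mathcal C_j$, and put $\hat F_j=0$ if $\mathcal C_j$ is empty. The estimator $\hat f_n$ is the function
$$\frac1{2\pi}+\sum_{j:\,2^j\le n}\sum_k\langle\hat F_j,\psi_{jk}\rangle\psi_{jk}, \tag{17}$$
restricted to $[-M,M]$ and with its values clipped to $[0,n]$. For large $n$, neither operation increases the error on $[-\pi,\pi]$.

Since $|\mathcal V_{j,m}|\le(2n)^m$, Lemma 4 and a union bound show that, for large $n$, the event
$$F_j\in\mathcal C_j\quad\text{for all }j\text{ with }2^j\le n$$
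has probability at least $1-e^{-\frac12\ln^2n}$. Its complement contributes $O(n^pe^{-\frac12\ln^2n})$ to the risk, which is negligible. We work on this event.

*The error at one level.* Fix $j$, and put $N=2^j$, $u=\hat F_j-F_j$ and $\Xi=\eta_j^2\ln^2n$. By minimality and (15),
$$\|u\|_{1,\mathbb T}\le\|u\|_{r,\mathbb T}\le2\|F_j\|_{r,\mathbb T}\lesssim N^{-s}.$$
Let $u_1\ge\dots\ge u_N$ be the numbers $|\langle u,\psi_{jk}\rangle|$ in decreasing order. Fix $m\le N$ and write $m=N^{1-\ell}$ with $\ell\in[0,1]$.

Condition (G1) gives $\|K_j\psi_{jk}\|_{2,\mathbb T}\lesssim N^\beta$. The constraints for $(\psi_{jk},1)$ and the $l_r$ bound in (15) imply, respectively,
$$u_m\lesssim\Xi N^\beta n^{-1/2},\qquad u_m\lesssim m^{-1/r}N^{\frac1r-\frac12-s}=N^{-s-\frac12+\frac\ell r}. \tag{18}$$
Now let $v\in\mathcal V_{j,m}$ carry the signs of the $m$ largest coefficients of $u$. Then $\|v\|_{2,\mathbb T}=\sqrt m$, and Lemma 3 gives
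$$mu_m\le\langle u,y_v\rangle+\langle u,v-y_v\rangle\le2t_j(y_v,m)+\eta_jN^\delta\sqrt m\,\|u\|_{1,\mathbb T}.$$
Dividing by $m$, we obtain
$$u_m\lesssim\Xi\Big(N^bn^{-1/2}+N^{-s-\frac12+\frac{\ell+1-\gamma}2}\Big). \tag{19}$$
Together, (18) and (19) show that
$$N^{\frac12-\frac1p}m^{\frac1p}u_m\lesssim\Xi\min\Big\{\frac{N^{\beta+\frac12-\frac\ell p}}{\sqrt n},N^{-(s-\nu(\ell)+\frac\ell p)}\Big\}+\Xi\min\Big\{\frac{N^{b+\frac12-\frac\ell p}}{\sqrt n},N^{-(s-\frac\ell r+\frac\ell p)}\Big\}.$$

Since $0<\theta^*<1/2$, we may use $\min\{x,y\}\le x^{2\theta^*}y^{1-2\theta^*}$. The first minimum is then at most
$$n^{-\theta^*}N^{\theta^*(2(s-\nu(\ell))+2\beta+1)-(s-\nu(\ell)+\ell/p)}\le n^{-\theta^*},$$
because $\theta^*\le\vartheta(\ell)$. The same calculation bounds the second minimum by $n^{-\theta^*}$, provided that
$$\theta^*\le\frac{s-\frac\ell r+\frac\ell p}{2(s-\frac\ell r)+2b+1}.$$
This holds because the right side is monotone in $\ell$, equals $\kappa$ at $\ell=1$, and is at least $\vartheta(0)$ at $\ell=0$.

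Thus $u_m\lesssim\Xi n^{-\theta^*}N^{\frac1p-\frac12}m^{-\frac1p}$ for every $m$. By (15),
$$\Big\|\sum_k\langle u,\psi_{jk}\rangle\psi_{jk}\Big\|_{p,\mathbb T}\lesssim\eta_j^2(\ln n)^3\,n^{-\theta^*}. \tag{20}$$

*Summation over levels.* The constant coefficient of $f$ is $1/(2\pi)$. By (15), the levels with $2^j>n$ have total $L^p$ norm $O(n^{-s'})$, where $s'=s-(\frac1r-\frac1p)_+$. We have $s'\ge\vartheta(0)$ if $p\le r$, and $s'\ge\kappa$ if $p>r$. In either case $s'\ge\theta^*$. Summing (20) over the $O(\ln n)$ other levels and inserting the values of $\eta_j$ proves the theorem. □

**Proof of Corollary 1.** The difference $\vartheta(\ell)-\theta$ has the sign of
$$\Psi(\ell)+(1-2\theta)\Big(\frac\ell r-\nu(\ell)\Big),\qquad\text{where }\ \Psi(\ell):=(1-2\theta)\Big(s-\frac\ell r\Big)+\frac\ell p-\theta(2\beta+1).$$
The function $\Psi$ is affine, and (1) gives $\Psi(0)\ge0$ and $\Psi(1)\ge0$. Also $\nu(\ell)\le\ell/r$ and $\kappa\ge\theta$. Hence $\theta^*\ge\theta$.

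The first condition in (3) is equivalent to $\vartheta(0)>\theta$. When it holds, $\Psi>0$ on $[0,1)$ and $\Psi(1)=0$. In that case $\vartheta(1)>\theta$ exactly when $\gamma>2-2/r$, and $\kappa>\theta$ exactly when $b<\beta$. Therefore $\theta^*>\theta$ if and only if (3) holds.

Necessity in (i) now follows from Theorem 1. For sufficiency, note that $\mathcal G(\beta,b',\gamma)\subset\mathcal G(\beta,b,\gamma)$ when $b\le b'\le\beta$. Apply Theorem 2 with $b'=b$ if $\gamma=1$, and with $b'=\max\{b,\frac12\}<\beta$ otherwise.

In (ii), Theorem 1 and [7, Theorem 2] exclude values outside $[\theta,\theta^*]$. As $b'$ runs from $b$ to $\beta$, the exponent (2) with $b'$ in place of $b$ moves continuously from $\theta^*$ to $\theta$. By Theorems 1 and 2, each of these values is the exact exponent of a density in $\mathcal G(\beta,b',\gamma)$. □

## 4. Conclusions

We have measured how much the one-sided noise condition of [7] can conceal. For a compactly supported noise in $\mathcal G(\beta,b,\gamma)$, no estimator has an exponent larger than $\theta^*$. When $b\ge1/2$ or $\gamma=1$, every exponent between $\theta$ and $\theta^*$ occurs. A gain requires the sparse zone, $r<2$, and $\gamma>2-2/r$.

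When $b<1/2$ and $\gamma<1$, Theorem 1 still holds, but we do not know whether its exponent is always attained. The estimator in Theorem 2 uses the value of $r$ and has exponentially many constraints. It shows that the rate is attainable and is not proposed as a fast algorithm.
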